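# Optimality of Bi–Directional Context Pruning by a Single Induction

Claude

*Autonomous unpublished manuscript*

***Abstract*— The bi–directional pruning algorithm of Ordentlich, Weinberger, and Weissman finds a context set of minimum loss. The original proof rests on a tree representation of context sets and on a principle of optimality for subtrees. We give a proof that needs neither. One induction compares the value computed by the algorithm directly with the loss of an arbitrary context set. The argument holds for all weights and all tie–breaking rules, and it yields the two original lemmas as corollaries.**

## I. Introduction

In classical context modeling [1], a context set sorts the symbols of a data sequence according to the strings that precede them. Each context is charged a weight, such as the code length of the symbols assigned to it, and one seeks the context set of least total weight. Context sets are the leaf sets of trees, and the best one is found by dynamic programming [2]. Other rules for splitting contexts are studied in [3].

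Ordentlich, Weinberger, and Weissman [4] (see also [5]) consider contexts with a left and a right component, whose lengths may differ. Their main theorem [4, Theorem 3.3] states that a pruning algorithm finds the best context set in this setting as well. The difficulty is that the algorithm builds trees, whereas a competing context set is only assumed to be a partition. Their proof has three stages:

1. Every context set is converted into a tree, by an induction that strips symbols from contexts, restores them, and joins the resulting subtrees [4, Lemma 2.1].
2. A principle of optimality describes the minimum–weight subtrees [4, Lemma 3.1].
3. That principle is applied inductively along the run of the algorithm.

The details of the last two stages are left to the reader in [4].

In this note, the three stages are replaced by one induction, given in full in Section III. No tree is built for the competing context set, and no optimal subtree is analyzed. The induction uses only two inequalities that are read off the algorithm.

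The saving lies in the steps removed, and we claim no new combinatorial fact. We retain from [4] the observation that a full–width rectangle meets a full–height one. It is also the key to tilings by dyadic rectangles of equal area [6, Theorem 1.1], [7, Lemma 3]. The closest precedents we know concern those tilings: the best–tiling recursion of Thiele and Villemoes [8] and the tileability recursion in [7, Lemma 6]. We claim no simplification in that special case. Comparing a value function with all competitors through one–step inequalities is a standard device in optimal stopping; see [9] for partially ordered index sets. References [5] and [8] are cited from memory, and our step–by–step comparison is with [4].

## II. Bi–directional context sets: Definitions

Fix a finite alphabet $\mathcal X$ and a maximum length $k\ge 0$. Let $\mathcal X^{k*}$ be the set of strings of length at most $k$, including the empty string $\emptyset$. A *context* is a pair $c=(\mathbf a,\mathbf b)\in\mathcal X^{k*}\times\mathcal X^{k*}$, and its length is $|c|=|\mathbf a|+|\mathbf b|$. A context $(\mathbf a',\mathbf b')$ *extends* $c$ if $\mathbf a$ is a prefix of $\mathbf a'$ and $\mathbf b$ is a prefix of $\mathbf b'$, with equality allowed. The *cell* $\mathcal P(c)$ is the non–empty set of extensions of $c$ in $\mathcal X^k\times\mathcal X^k$.

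A set $\mathcal S$ of extensions of $c$ is *valid at $c$* if the cells of its members are pairwise disjoint and have union $\mathcal P(c)$. The valid context sets of [4] with string lengths at most $k$ are exactly the sets valid at $(\emptyset,\emptyset)$. (In [4], cells are formed at the length of the longest string in $\mathcal S$. Using a greater length affects neither disjointness nor exhaustiveness.)

A context $c=(\mathbf a,\mathbf b)$ has up to two *splittings*:

$$\{(\mathbf ax,\mathbf b):x\in\mathcal X\}\quad\text{if }|\mathbf a|<k,\qquad\qquad\{(\mathbf a,\mathbf bx):x\in\mathcal X\}\quad\text{if }|\mathbf b|<k.$$

A *bi–directional context tree* is a rooted tree of contexts in which the children of each internal node form one of its splittings. A splitting partitions the cell being split, so the leaves of a tree rooted at $c$ form a set valid at $c$. The converse is not assumed.

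## III. Optimality of bi–directional pruning

Let $w$ be any real function on contexts. Write $L(\mathcal S)=\sum_{s\in\mathcal S}w(s)$, and let the weight $w(T)$ of a tree be the sum of the weights of its leaves. In [4], $w(s)$ is the loss incurred on the data symbols with context $s$, or zero if there are none. We do not need this special form. The following restates [4, Algorithm 3.2].

*Algorithm 3.1:* Visit the contexts $c$ in order of decreasing length. Let $T(c)$ be a tree of least weight among these candidates:

- the single node $c$;
- for each splitting $\mathcal D$ of $c$, the root $c$ joined to the trees $T(d)$, $d\in\mathcal D$.

Output $T(\emptyset,\emptyset)$.

In [4], ties favor the single node and then the right splitting. Any rule may be used here. Put $V(c)=w(T(c))$. Since $T(c)$ weighs no more than any candidate,

$$V(c)\le w(c),\qquad V(c)\le\sum_{d\in\mathcal D}V(d)\quad\text{for each splitting }\mathcal D\text{ of }c. \tag{1}$$

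*Theorem 3.2:* For every context $c$, the leaves of $T(c)$ minimize $L$ among all sets valid at $c$, and $T(c)$ has minimum weight among all trees rooted at $c$.

The case $c=(\emptyset,\emptyset)$ is [4, Theorem 3.3]. When several context sets are optimal, the algorithm's tie–breaking determines which is returned.

*Proof of Theorem 3.2:* The leaves of every tree rooted at $c$, including $T(c)$, form a set valid at $c$. Both assertions therefore follow from

$$V(c)\le L(\mathcal S)\quad\text{for every }\mathcal S\text{ valid at }c, \tag{2}$$

which we prove by downward induction on $|c|$. Write $c=(\mathbf a,\mathbf b)$.

If $c\in\mathcal S$, disjointness gives $\mathcal S=\{c\}$, and (2) is the first inequality in (1). This includes the base case $|c|=2k$.

If $c\notin\mathcal S$, then $\mathcal S$ cannot have both a member $(\mathbf a,\mathbf b')$ and a member $(\mathbf a',\mathbf b)$: they would be distinct, and both cells would contain $\mathcal P(\mathbf a',\mathbf b')$. As (1) is symmetric in the two directions, we may assume that every left string in $\mathcal S$ is longer than $\mathbf a$. Thus $\mathcal S$ is the disjoint union, over $x\in\mathcal X$, of the sets $\mathcal S_x$ of members extending $(\mathbf ax,\mathbf b)$. The cells of $\mathcal S_x$ lie in $\mathcal P(\mathbf ax,\mathbf b)$ and all other cells of $\mathcal S$ miss it, so $\mathcal S_x$ is valid at $(\mathbf ax,\mathbf b)$. By (1) and the induction hypothesis,

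$$V(c)\le\sum_{x\in\mathcal X}V(\mathbf ax,\mathbf b)\le\sum_{x\in\mathcal X}L(\mathcal S_x)=L(\mathcal S).\qquad\square$$

The two lemmas on which [4] relies now follow from the theorem.

*Corollary 3.3 ([4, Lemma 2.1]):* Every valid context set $\mathcal S$ is the leaf set of a tree rooted at $(\emptyset,\emptyset)$.

*Proof:* Run the algorithm with $w=0$ on $\mathcal S$ and $w=1$ elsewhere. By (2), the output has weight zero, so its leaves belong to $\mathcal S$. Their cells already cover $\mathcal X^k\times\mathcal X^k$, so $\mathcal S$ has no other member. □

*Corollary 3.4 ([4, Lemma 3.1]):* The minimum weight $M(c)$ of a tree rooted at $c$ is the least of $w(c)$ and the sums $\sum_{d\in\mathcal D}M(d)$ over the splittings $\mathcal D$ of $c$. It is attained by the single node if $w(c)$ is least. Otherwise it is attained by joining $c$ to any minimum–weight trees rooted at the members of a minimizing splitting.

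*Proof:* Theorem 3.2 gives $M=V$, and $V$ satisfies this recursion by construction. The trees described have weight $V(c)$. □

**More than two directions.** The number of directions enters the proof only in finding a direction in which all members of $\mathcal S$ are longer than $c$. With three directions there may be none, as is shown at the root by the valid set $\{(0,0,\emptyset),(1,\emptyset,0),(\emptyset,1,1),(1,0,1),(0,1,0)\}$ of [4].

## IV. Application to denoising

Since $w$ is arbitrary, Theorem 3.2 covers both the exact and the approximate denoising weights of [4, Eqs. (5) and (6)], which may be negative. These weights come from a loss estimate whose unbiasedness [4, Theorem 4.1] is independent of the pruning theorem. We include it for completeness, with essentially the argument of [4].

A fixed sequence $\mathbf x^n$ passes through a memoryless channel with invertible transition matrix $\mathbf\Pi$, producing $\mathbf Z^n$. Given a denoiser, let $\hat x_i(z)$ be its $i$-th output when $Z_i$ is replaced by $z$. For a loss function $\Lambda$, define the column vector $\mathbf f_i$ by

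$$f_i(x)=\sum_{z\in\mathcal X}\Pi(x,z)\,\Lambda(x,\hat x_i(z)).$$

The estimate [4, Eq. (4)] of the loss at locations $j,\dots,m$ is then $\hat L=\sum_{i=j}^m(\mathbf\Pi^{-1}\mathbf f_i)(Z_i)$.

*Theorem 4.1 ([4]):* For every denoiser, every $\mathbf x^n$, and $1\le j\le m\le n$,

$$E\hat L=E\sum_{i=j}^m\Lambda(x_i,\hat x_i(Z_i)).$$

*Proof:* Condition on all $Z_t$ with $t\ne i$. This fixes $\hat x_i(\cdot)$ and $\mathbf f_i$, while $Z_i$ keeps the distribution $\Pi(x_i,\cdot)$. The $i$-th term of $\hat L$ then has mean $(\mathbf\Pi\mathbf\Pi^{-1}\mathbf f_i)(x_i)=f_i(x_i)$, which is also the conditional mean of $\Lambda(x_i,\hat x_i(Z_i))$. Take expectations and sum over $i$. □
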